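# How Private Is Your Precinct? Reconstruction, Dimension, and the Privacy of Exact Tallies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elections are verified by publishing exact subtotals. Liu, Lu, Xia and Zikas showed that the randomness of the electorate makes such releases private, in the sense of distributional differential privacy (DDP). With $m$ candidates, their guarantee of negligible $\delta$ needs more than $m!$ voters, and their ranking of voting rules is numerical.

We prove that for every statistic that can be added up across precincts, reconstruction attacks are the only obstacle to noiseless privacy. Suppose the statistic allows the choices of at most $\kappa$ voters to be reconstructed. Then it is $(\epsilon,\delta)$-private for all but an expected $O(\kappa\log(1/\delta)/\epsilon^2)$ voters. This holds for any number of independent voters with arbitrary distributions.

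We then determine how large a precinct must be for every ballot to be private under impartial culture. Relative to a yes/no referendum, the size is $\Theta(m)$ for plurality and Borda, $\Theta(m^2)$ for the usual Condorcet rules, and $\Theta(m2^m)$ for STV. The lower bounds apply to every way of reporting a subtotal. For Borda, these Condorcet rules and STV, we also find the exact limiting privacy curve at the critical size.

## 1 Introduction

An election authority publishes more than the winner. Each precinct posts a subtotal, so that anyone can combine the subtotals and check the result. These figures cannot be perturbed, and with ranked ballots they can be dangerous: a vote buyer may prescribe an unusual ranking and look for its trace afterwards [19]. Which subtotals are safe to publish? How many voters must a precinct have? How does the answer depend on the voting rule?

Liu, Lu, Xia and Zikas [14] proposed a framework for such questions. They use DDP [3], in which the observer's uncertainty about the other ballots takes the place of noise, and they compare mechanisms by their optimal privacy parameters. Their work leaves two issues open.

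First, their guarantee of negligible $\delta$ comes from the histogram of all ballots. It applies only when every ranking is expected to occur many times. With ten candidates, this takes millions of voters. Other results on noiseless privacy also treat particular statistics under conditions on the distribution [3,4,9,11].

Second, their asymptotic results do not separate the common rules. For fixed $m$ and uniform ballots, all the rules covered have $\delta=\Theta(1/\sqrt n)$ at $\epsilon=0$. The rules are then ranked by curve fitting, with three candidates and fewer than fifty voters.

### 1.1 Contributions

We call any statistic that can be added up across precincts a *tally*. We write $\lambda=\lambda(\epsilon,\delta)$ for the order of the number of voters that a yes/no referendum needs for its exact count to be private. It is of order $1/\delta^2$ when $\epsilon=0$, and $\log(1/\delta)/\epsilon^2$ when $\delta\le\epsilon^2$.

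Resisting reconstruction [7] is usually regarded as a far weaker requirement than differential privacy. Our main theorem shows that for tallies, the first implies a distributional form of the second.

**Theorem 1 (Informal, see Theorem 4).** *Let $\kappa$ be the largest number of voters whose choices can be reconstructed from a tally. For any independent ballots, the tally is $(\epsilon,\delta)$-private for all but $O(\kappa\lambda)$ voters in expectation. For some distributions, $\Omega(\kappa)$ exceptions occur.*

For example, $d$ exact counts have $\kappa=O(d\log 2d)$, however the counts are correlated. The number of exceptions does not grow with the electorate.

Next we define the *dimension* $d$ of a tally, the number of independent linear statistics that it reveals. Under impartial culture, symmetry removes the exceptions.

**Theorem 2 (Informal, see Theorems 5 and 6).** *Under impartial culture, the number of voters at which a neutral tally becomes $(\epsilon,\delta)$-DDP lies between $\Omega(d\lambda)$ and $O(\kappa\lambda)$. If the tally has polynomially bounded integer entries and $n\ge d^{1+\Omega(1)}$, its exact privacy at $\epsilon=0$ is $\delta=\Theta(\sqrt{d/n})$.*

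Every anonymous voting rule has a most private precinct report. This lets us compare the rules themselves, independently of how their scores are encoded.

**Theorem 3 (Informal, see Theorems 7 and 8).** *Under impartial culture, the smallest private precinct has size $\Theta(m\lambda)$ for plurality and Borda, $\Theta(m^2\lambda)$ for Condorcet rules based on pairwise margins, and $\Theta(m2^m\lambda)$ for STV. No Condorcet-consistent rule does better than $m^2\lambda$. For Borda, the margin-based rules and STV, the privacy curve at $n=\Theta(d)$ converges to that of a Gaussian mechanism.*

All our results assume independent ballots. The lower bounds concern reports published once and in the clear. They do not apply to interactive or encrypted counting.

### 1.2 Organization

Section 3 proves the main theorem, and Section 4 relates privacy to dimension. Sections 5 and 6 compare voting rules, and Section 7 gives concrete values. Appendix A discusses related literature. Appendices B and C contain the remaining proofs.

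## 2 Preliminaries and Notation

Ballots lie in a finite set $\mathcal U$. A *profile* is a histogram $P\in\mathbb N^{\mathcal U}$, of size $|P|$. For a function $f$ on $\mathcal U$ we write $f(P)=\sum_xP(x)f(x)$. In voting, $\mathcal U$ is the set of rankings of $m\ge2$ candidates, and *impartial culture* (IC) means independent uniform ballots.

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $H,h,I,D$ for entropy, differential entropy, mutual information and relative entropy, all in nats. Unless stated otherwise, $0\le\epsilon\le1$ and $0<\delta\le1/2$. We set
$$\lambda=\lambda(\epsilon,\delta)=\frac{\ln(2+\epsilon/\delta)}{(\epsilon+\delta)^2}.$$
Dividing $\epsilon$ and $\delta$ by constants changes $\lambda$ by at most a constant factor. Also $\lambda\ge c\ln(2/\delta)$.

Random variables $Y,Y'$ are *$(\epsilon,\delta)$-close* if $\Pr(Y\in E)\le e^\epsilon\Pr(Y'\in E)+\delta$ for all $E$, and likewise with $Y,Y'$ exchanged. Closeness is preserved by post-processing and by taking common mixtures. It implies that the total variation distance satisfies
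$$\mathrm{TV}(Y,Y')\le\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}<\frac34.\tag{1}$$

**Definition 1 (DDP and exposure).** Let $X_1,\dots,X_n$ be independent ballots, not necessarily identically distributed. A mechanism *hides* the pair $(x,x')$ for voter $i$ if its outputs with $X_i$ set to $x$ and to $x'$ are $(\epsilon,\delta)$-close. It is *$(\epsilon,\delta)$-DDP* if, for every $i$, it hides every pair in the support of $X_i$. Its *exposure* is
$$\sum_i\Pr\big((X_i,X_i')\text{ is not hidden for }i\big),$$
where $X_i'$ is an independent copy of $X_i$.

This form of DDP is Definition 3 of [14]. Exposure also has a meaning in the simulator-based definition of [3]. By averaging, one can fix a default ballot for each voter, for the simulator to insert, so that the expected number of voters whose actual ballot is not $(\epsilon,\delta)$-simulated is at most the exposure.

**Definition 2 (Tally).** A *tally* is a map $t$ from $\mathcal U$ to a commutative monoid $(M,+)$. It publishes $S_n=\sum_{i\le n}t(X_i)$.

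- It is an *integer tally with entries at most $B$* if it is a sum of vectors with entries in $\{0,\dots,B\}$.
- It is *neutral* if profiles of equal size and equal tally still have equal tallies after any relabeling of the candidates.

**Definition 3 (Reconstruction number).** The number $\kappa(t)$ is the largest $k$ for which there are pairs of ballots $(x_i^0,x_i^1)$, $i\le k$, with the following property. For independent fair bits $b_i$, each $b_i$ can be guessed from $\sum_it(x_i^{b_i})$ with probability at least $0.9$.

By Fano's inequality, each such bit retains less than half a bit of entropy given the tally. So the tally of $\kappa$ ballots takes at least $2^{\kappa/2}$ values.

**Definition 4 (Dimension).** Let $V(t)$ be the space of functions $f:\mathcal U\to\mathbb R$ such that $\sum_xf(x)=0$ and $f(P)$ is determined by $|P|$ and $t(P)$. The *dimension* of $t$ is $d(t)=\dim V(t)$.

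For an integer tally, the kernel of $z\mapsto(\sum_xz(x),t(z))$ is spanned by differences of profiles. Hence $V(t)$ is the span of the centered coordinates of $t$. Then $k$ ballots have at most $(kB+1)^d$ possible tallies, so for $d\ge1$,
$$\kappa=O(d\ln(2dB)).\tag{2}$$

The next lemma treats a single count. It is proved in Appendix B.

**Lemma 1 (One count).**

(a) *If $W\sim\mathrm{Bin}(g,1/2)$ with $g\ge C\lambda$, then $W$ and $W+1$ are $(\epsilon,\delta)$-close.*

(b) *Let $W$ be a sum of independent real variables, each within distance $1$ of its mean. If $W$ and $W+s$ are $(\epsilon,\delta)$-close for some $s\ge1$, then $\operatorname{Var}W\ge c\lambda$.*

Finally, let $F_\ell(\theta)=\big(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\big)^2$. This is the squared modulus of the characteristic function of the uniform law on $\ell$ consecutive integers. For $\ell\ge2$ and $|\theta|\le\pi$ it satisfies the elementary bounds
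$$F_\ell(\theta)\le1-c\min(1,\ell^2\theta^2),\qquad F_\ell(\theta)\le\frac{\pi^2}{\ell^2\theta^2}.\tag{3}$$

## 3 Noiseless Privacy of Every Tally

In this section we prove the main theorem. For $a,a'\in M$ and a finitely supported random element $Y$ of $M$, define the *overlap*
$$\omega(a,a';Y)=1-\mathrm{TV}(a+Y,\,a'+Y).$$
The overlap is concave in the law of $Y$. It does not decrease when an independent summand is added to $Y$.

The first step shows that a block of voters with some overlap can act as a fair coin between $a$ and $a'$.

**Lemma 2 (Amplification).** *Let $Y_1,\dots,Y_T$ be independent, with $\sum_j\omega(a,a';Y_j)\ge C\lambda$. Then $a+\sum_jY_j$ and $a'+\sum_jY_j$ are $(\epsilon,\delta)$-close.*

*Proof.* Independently for each $j$, couple two copies $A_j,A_j'$ of $Y_j$ so that
$$a+A_j=a'+A_j'\tag{4}$$
holds with probability $\omega(a,a';Y_j)$. Toss a fair coin $\chi_j$. Set $Y_j=A_j$ if $\chi_j=1$, and $Y_j=A'_j$ otherwise. This preserves the law of $Y_j$.

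Let $G$ be the set of indices at which (4) holds. Condition on all pairs $(A_j,A_j')$ and on the coins outside $G$. Put $\chi_0=0$ if the first summand is $a$, and $\chi_0=1$ if it is $a'$. The total is now a function of $\chi_0$ and $(\chi_j)_{j\in G}$.

By (4), this function is unchanged when $\chi_0$ is exchanged with any $\chi_j$, $j\in G$. These transpositions generate all permutations of the bits. So the total depends only on $\chi_0+\sum_{j\in G}\chi_j$.

By the Chernoff bound, $|G|\ge C\lambda/2$ except with probability $e^{-C\lambda/8}\le\delta/2$. On that event, Lemma 1(a) gives $(\epsilon,\delta/2)$-closeness, provided $C$ is large enough. ∎

**Theorem 4 (No reconstruction implies privacy).** *For every tally, every $n$, and all independent ballots $X_1,\dots,X_n$, the exposure is at most $C\kappa\lambda$. Conversely, some independent ballots give exposure at least $\kappa/2$.*

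*Proof.* Generate $X_i$ by drawing independent copies $X_i^0,X_i^1$ and a fair bit $b_i$, and setting $X_i=X_i^{b_i}$. Give each voter an independent uniform color in $\{1,\dots,T\}$. Here $T=\lceil10C\lambda\rceil$, with $C$ from Lemma 2.

Condition on the pairs and the colors, so that only the bits are random. Let $\omega_{ij}(x,x')$ be the overlap of $t(x)$ and $t(x')$ with respect to the tally of the voters of color $j$ other than $i$. This quantity does not depend on the pair or the color of voter $i$. Call $i$ *weak* if $\omega_{ij}(X_i^0,X_i^1)\le1/5$, where $j$ is the color of $i$.

*Each color has at most $\kappa$ weak voters.* Delete the voters of that color who are not weak. The overlaps cannot increase. So the bit of each weak voter can be guessed, from the tally of the weak voters of that color, with probability at least $1-\frac12\cdot\frac15=0.9$. Definition 3 gives the claim.

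Now let $p_i(x,x')=\Pr(\omega_{ij}(x,x')\le1/5)$, where the probability is over pairs and colors. It is the same for every $j$. The claim gives
$$\sum_i\mathbb E\,p_i(X_i^0,X_i^1)\le T\kappa.\tag{5}$$

*If $p_i(x,x')\le1/2$, then $(x,x')$ is hidden for $i$.* In this case $\mathbb E\sum_j\omega_{ij}(x,x')\ge T/10$. Fix a coloring for which the expectation over the pairs is at least $T/10$. Let $Y_j$ be the tally of the voters of color $j$ other than $i$, now without conditioning on their pairs. The $Y_j$ are independent, and concavity gives $\sum_j\omega(t(x),t(x');Y_j)\ge T/10$. Lemma 2 applies.

By (5) and Markov's inequality, the exposure is at most $2T\kappa$.

For the converse, take the $\kappa$ voters of Definition 3. Each voter's two ballots give outputs at distance at least $0.8$, so by (1) this pair is not hidden. Each voter contributes $1/2$ to the exposure. ∎

The theorem also applies conditionally on any auxiliary information given which the ballots are independent. Examples are some of the ballots, or a latent state of public opinion.

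A short output alone would not suffice. Read $n$ fair votes as a binary number, let $J$ be its residue modulo $n$, and publish $(J,X_J)$. This has only $O(\log n)$ bits, yet no voter's two values are hidden when $\delta<1/(2n)$.

## 4 Dimension for Comparing Tallies

In this section we prove lower bounds and remove the exceptional voters under IC. Let $n_t(\epsilon,\delta)$ be the least $n$ at which $t$ is $(\epsilon,\delta)$-DDP under IC. Adding a random ballot is post-processing, so $t$ remains DDP for all larger $n$.

For neutral $t$, take an orthonormal basis $f_1,\dots,f_d$ of $V(t)$ under the uniform measure, and put
$$K(x,y)=\sum_jf_j(x)f_j(y).$$
This kernel does not depend on the basis, so it is invariant under relabeling. Hence, for uniform $Y$,
$$K(x,x)=d,\qquad|K(x,y)|\le d,\qquad\mathbb EK(x,Y)=0,\qquad\mathbb EK(x,Y)K(x',Y)=K(x,x').\tag{6}$$

**Theorem 5 (Dimension bounds).**

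(a) *For every tally, some independent ballots give exposure at least $cd\lambda$.*

(b) *For every neutral tally, $\;cd\lambda\le n_t(\epsilon,\delta)\le1+C\kappa\lambda$.*

*Proof.* (a) No nonzero function in $V(t)$ is constant. So there are pairs $(y_j,y_j')$ and functions $g_j\in V(t)$, $j\le d$, with $g_j(y_l')-g_j(y_l)=\mathbf 1[j=l]$. For each $j$, let $\lceil c\lambda\rceil$ voters choose uniformly between $y_j$ and $y_j'$. Through $g_j$, the tally reveals how many of them chose $y_j'$. By Lemma 1(b), the pair is hidden for none of them.

(b) For the lower bound, assume $d\ge1$. Fix $x$ and choose $x'$ with $K(x,x')\le0$. The tally determines $\sum_iK(x,X_i)/d$. Changing one ballot from $x'$ to $x$ shifts this sum by at least $1$. The other terms are centered, are bounded by $1$, and have total variance $(n-1)/d$. Lemma 1(b) gives $n\ge cd\lambda$.

For the upper bound, apply Theorem 4 with parameters $(\epsilon/2,\delta/3)$. Under IC, the exposure is $n$ times the fraction of pairs that are not hidden. For $n>C\kappa\lambda$ this fraction is below $1/2$. By neutrality, every ballot then forms a hidden pair with more than half of all ballots. So any two ballots have a common partner. Their outputs are $(\epsilon,(1+e^{\epsilon/2})\delta/3)$-close, and hence $(\epsilon,\delta)$-close. ∎

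A histogram with $d+1$ bins takes $\binom{k+d}{d}$ values on $k$ ballots, so it has $\kappa=O(d)$. Part (a) therefore shows that the bound $C\kappa\lambda$ cannot be improved in general, at any $\epsilon$ and $\delta$.

For integer tallies, (2) leaves a logarithmic gap in part (b). At $\epsilon=0$ we close it for large precincts, using the *trails* of [14].

**Theorem 6 (Exact DDP of integer tallies).** *Fix $\eta>0$. Let $t$ be a neutral integer tally with entries at most $B$ and dimension $d\ge1$. Let $\delta_n$ be the least $\delta$ for which $t$ is $(0,\delta)$-DDP under IC. If $n\ge\max(d^{1+\eta},B^\eta)$, then $\delta_n=\Theta(\sqrt{d/n})$, with constants depending only on $\eta$.*

*Proof.* The lower bound follows from Theorem 5(b).

For the upper bound, put $\beta=d\ln(nB+1)\ge H(S_n)$. By neutrality, for every $x$,
$$D\big(t(x)+S_{k-1}\,\|\,S_k\big)=I(X_1;S_k)=H(S_k)-H(S_{k-1}).\tag{7}$$
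Pinsker's inequality gives $\sum_{k\le n}\delta_k^2\le2\beta$. Since $\delta_k$ is nonincreasing, $\delta_k\le1/4$ for $32\beta\le k\le n$. For these $k$ we claim that
$$\delta_n\le C\delta_k\sqrt{k/n}.\tag{8}$$

Fix $v=t(x)-t(x')\ne0$. Slice the mass function of $S_{k-1}$ into its superlevel sets. Split each set into maximal trails $\{z,z+v,\dots,z+(\ell-1)v\}$. This writes $S_{k-1}$ as a uniform point of a random trail. Counting the first points of the trails gives
$$\mathbb E[1/\ell]=\mathrm{TV}(S_{k-1},S_{k-1}+v)\le\delta_k.$$
Call a trail *long* if $\ell\ge1/(2\delta_k)\ge2$. This happens with probability at least $1/2$.

Take $T=\lfloor n/k\rfloor$ disjoint blocks of $k-1$ other voters. If $T<16$, then (8) is trivial. Otherwise, condition on the $T$ trails. The sum of the blocks is a constant plus $v$ times a sum of independent uniform integers. That sum is unimodal, so its distance from its unit shift equals its largest atom.

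If at least $T/4$ of the trails $2,\dots,T$ are long, Fourier inversion and (3) bound this atom by $C\delta_k/\sqrt T$. The opposite event has probability at most $C/T$ and is independent of the first length $\ell_1$. On it, the atom is at most $1/\ell_1$. Averaging proves (8).

Square (8) and sum over $k$. When $n\le128\beta$, use $n\delta_n^2\le2\beta$ instead. In both cases,
$$n\delta_n^2\le\frac{C\beta}{\ln(2+n/\beta)}.$$
By the hypothesis on $n$, the numerator is $O_\eta(d\ln2n)$ and the denominator is $\Omega_\eta(\ln2n)$. ∎

## 5 Comparing Voting Rules: The Most Private Report

An anonymous voting rule $r$ maps each profile to its set of tied winners. It is *neutral* if it commutes with relabeling. A *report* is a possibly randomized mechanism on a precinct's ballots whose output determines $r(P+Q)$ for every profile $Q$. Here $P$ is the precinct's profile.

Following Chevaleyre et al. [5], write $P\sim P'$ if $|P|=|P'|$ and $r(P+Q)=r(P'+Q)$ for all $Q$. This relation respects addition, so its classes form a commutative monoid. Sending each ballot to its class defines the *canonical tally* of $r$. It is neutral whenever $r$ is.

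The canonical tally is a report, and it is a function of every other report. It is therefore the most private report, for every distribution and all parameters. We write $d(r)$ and $n_r(\epsilon,\delta)$ for its dimension and its least private precinct size.

We say that $r$ *respects blocs* if, whenever sufficiently many copies of one ballot are added to a fixed profile, that ballot's first choice is the only winner. A *margin-based Condorcet rule* is a Condorcet-consistent rule that depends only on the pairwise margins. Examples are Copeland, maximin, Kemeny, Schulze and ranked pairs.

For STV, let $N(A,a)$ count the ballots whose top $|A|$ candidates form the set $A$ and whose next candidate is $a$.

**Proposition 1.**

(a) *Every neutral rule that respects blocs has $d(r)\ge m-1$.*

(b) *For plurality and Borda, the canonical tally is the score vector, and $d(r)=m-1$.*

(c) *For every Condorcet-consistent rule, the canonical tally determines the margins. For margin-based Condorcet rules it is equivalent to them, and $d(r)=\binom m2$.*

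(d) *For STV, the canonical tally is equivalent to the counts $N(A,a)$, and $d(r)=(m-2)2^{m-1}+1$.*

The descriptions of $\sim$ in (b)–(d) are due to [5]. We include proofs for our convention on ties.

*Proof.* (a) The differences $P-P'$ with $P\sim P'$ form a lattice. Its orthogonal complement is spanned by $V(t)$ and the constants, where $t$ is the canonical tally.

Suppose $f(x)=f(y)$ for all $f\in V(t)$. Then some multiple $k(x-y)$ lies in the lattice, so $Q+kx\sim Q+ky$ for some profile $Q$. Iterating gives $Q+jkx\sim Q+jky$ for all $j$. Hence $x$ and $y$ have the same first choice. The symmetric group therefore acts faithfully on $V(t)$, and its faithful real representations have dimension at least $m-1$.

(b) The scores suffice to compute the winners. Conversely, let $P,P'$ have equal size and different scores. Let $Q$ be the sum of all nonidentity relabelings of $P$. All candidates tie in $P+Q$, but not in $P'+Q$.

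(c) Suppose the margin of $a$ over $b$ is larger in $P$ than in $P'$. By parity it is larger by at least $2$. Add more than $|P|$ ballots with $a,b$ in the top two places, chosen so that the margin in $P+Q$ is $1$. Then $a$ is the Condorcet winner of $P+Q$, and $b$ is that of $P'+Q$. The margins are linearly independent because an adjacent swap changes only one of them.

(d) After a set $A$ is eliminated, candidate $a$ has $\mathrm{top}(A,a)=\sum_{A'\subseteq A}N(A',a)$ votes. So the counts determine STV.

Suppose the counts differ for profiles $P,P'$ of size $n$. By Möbius inversion, $\mathrm{top}(A,\cdot)$ differs for some $A$. Its total is $n$ in both profiles. So there are $a,b\notin A$ for which $\mathrm{top}(A,a)-\mathrm{top}(A,b)$ equals some $u$ in $P$ and is at most $u-2$ in $P'$. For large $k$, add:

- $2k+1-u$ ballots beginning $a\succ b$;
- $2k$ ballots beginning $b\succ a$;
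- $3k$ ballots beginning $e\succ a\succ b$, for each other $e\notin A$.

The members of $A$ are eliminated first. Next $b$ is eliminated in $P+Q$, and $a$ in $P'+Q$. The survivor then holds about $4k$ votes, receives all later transfers of the added ballots, and wins.

For the dimension, let $x_j$ be the $j$th candidate of $x$, and let $A_j(x)=\{x_1,\dots,x_j\}$. For each $A$ of size $j<m$, consider the functions $\mathbf 1[A_j(x)=A]\,g(x_{j+1})$, where $g$ has mean zero outside $A$. They form a space of dimension $m-j-1$. These spaces are mutually orthogonal. By induction on $j$, they span the centered counts. Hence $d(r)=\sum_{j<m}\binom mj(m-j-1)=(m-2)2^{m-1}+1$. ∎

## 6 Comparing Voting Rules: The Critical Precinct Size

In this section we find the exact privacy curve when $n$ is proportional to $d$. Let $\Phi$ be the standard normal distribution function, and let
$$G_\epsilon(\mu)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big),\qquad G_\epsilon(0)=0.$$
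This is the least $\delta$ for which $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ are $(\epsilon,\delta)$-close [8]. It increases with $\mu$.

**Theorem 7 (Limiting privacy curve).** *Let $r$ be Borda, a margin-based Condorcet rule, or STV. Under IC, let $m\to\infty$ and $n/d(r)\to\gamma\in(0,\infty)$. For each fixed $\epsilon\ge0$, the least $\delta$ for which $r$ has an $(\epsilon,\delta)$-DDP report converges to $G_\epsilon(\mu)$. Here $\mu^2=4/\gamma$ for Borda and the Condorcet rules, and $\mu^2=2/\gamma$ for STV.*

The proof shows that the linear attack of Theorem 5 extracts all the information that the tally contains about one ballot. It rests on the following estimates, which are proved in Appendix C.

**Lemma 3.** *In the setting of Theorem 7:*

(i) *$\mathbb EK(x,X_1)^4=o(d^3)$;*

(ii) *$\limsup I(X_1;S_n)\le1/(2\gamma)$;*

(iii) *$\min_{x'}K(x,x')/d$ equals $-1$ for Borda and for margins, and tends to $0$ for STV.*

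*Proof of Theorem 7.* Let $\nu$ be the law of $S_n$, and let $\nu_x$ be its law given $X_1=x$. Put
$$\ell_x=\frac1n\sum_iK(x,X_i),$$
which is a function of $S_n$. Take any sequence of pairs $(x,x')$, and pass to a subsequence on which $K(x,x')/d\to\rho$.

By (6), (i) and Lyapunov's theorem, $(\ell_x,\ell_{x'})$ converges under $\nu$ to a centered Gaussian pair with variances $1/\gamma$ and correlation $\rho$. The summands are bounded by $d/n=O(1)$ and have bounded total variance. So every fixed exponential moment is bounded, and $\mathbb E_\nu e^{\ell_x}\to e^{1/(2\gamma)}$.

Let $\tilde\nu_x$ be the probability measure proportional to $e^{\ell_x}\nu$. Using (7) and $\mathbb E_{\nu_x}\ell_x=d/n$, we get
$$D(\nu_x\|\tilde\nu_x)=I(X_1;S_n)-\frac dn+\ln\mathbb E_\nu e^{\ell_x}\le\frac1{2\gamma}-\frac1\gamma+\frac1{2\gamma}+o(1)=o(1).$$
By Pinsker's inequality, $\mathrm{TV}(\nu_x,\tilde\nu_x)\to0$. The same holds for $x'$. Therefore
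$$\sup_E\big[\nu_x(E)-e^\epsilon\nu_{x'}(E)\big]=e^{-1/(2\gamma)}\,\mathbb E_\nu\big(e^{\ell_x}-e^{\epsilon+\ell_{x'}}\big)_++o(1).$$
The right side converges to $G_\epsilon\big(\sqrt{(2-2\rho)/\gamma}\big)$. Part (iii) identifies the worst pair. ∎

**Theorem 8 (Ranking of voting rules).** *For plurality, Borda, STV and every margin-based Condorcet rule,*
$$n_r(\epsilon,\delta)=\Theta\big(d(r)\,\lambda(\epsilon,\delta)\big),$$
*with constants independent of $m$, $\epsilon$ and $\delta$. Up to an absolute constant, plurality and Borda minimize $n_r$ among neutral rules that respect blocs. Likewise, margin-based Condorcet rules minimize $n_r$ among all Condorcet-consistent rules.*

*Proof.* All the lower bounds follow from Theorem 5(b) and Proposition 1.

For the upper bound, first let $r$ be a rule of Theorem 7. Apply that theorem with $\gamma=1$ and $\epsilon=0$. For all large $m$, a block of $d$ voters has overlap at least $c$ for every pair of ballots. By Lemma 2, $O(\lambda)$ such blocks suffice.

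For bounded $m$, and for plurality, use blocks of one voter $Y$. The value $t(x)+t(x')$ is an atom of both $t(x)+t(Y)$ and $t(x')+t(Y)$. So the overlap is at least $1/m!$ in general, and at least $1/m$ for plurality. Lemma 2 again gives the bound. ∎

## 7 Concrete Values of the Privacy Parameters

Table 1 orders the reports from most to least private. In each row the required precinct size is $\Theta(d\lambda)$.

| Report | Dimension $d$ | $d$ at $m=10$ |
|---|---|---|
| Plurality, Borda | $m-1$ | 9 |
| Margin-based Condorcet rules | $m(m-1)/2$ | 45 |
| STV | $(m-2)2^{m-1}+1$ | 4,097 |
| Histogram of ballots | $m!-1$ | 3,628,799 |

**Table 1.** Dimensions of precinct reports.

Theorem 7 concerns large $m$, but its formula can be checked numerically against the three-candidate data of [14]. Take $\delta\approx\mu/\sqrt{2\pi}$ with $\mu^2=\max_{x'}(2d-2K(x,x'))/n$. This gives $\delta\approx1/\sqrt{an}$, with the values of $a$ in Table 2.

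| Score | Formula | Fitted in [14] |
|---|---|---|
| Plurality | $\pi/3\approx1.047$ | 1.047 |
| Borda | $\pi/4\approx0.7854$ | 0.7857 |
| Maximin, STV | $\pi/6\approx0.5236$ | 0.5226 |

**Table 2.** The coefficient $a$ for $m=3$.

## A Related Literature

**Noiseless privacy.** Sums, histograms and stable functions are treated in [3,4,9,11], under assumptions on the data distribution. Dickens et al. [6] prove that order-invariant cardinality sketches are private, using a secret random hash function and invariance under duplication. Theorem 4 needs only independence and summability. Its price is an exceptional set of voters, which is unavoidable at this generality.

**Election reports.** McIver et al. [16] study the information leaked by reporting in small batches. Williams et al. [19] study vote buying through published rankings. Compilation complexity [5,20] measures the number of bits in the canonical tally. Through the bound after Definition 3, Theorem 4 turns any bound on compilation complexity into a privacy guarantee.

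**Tracing attacks.** The linear test in Theorem 5 is a tracing attack of the kind introduced in [12]. Gaussian limits for exact means with independent coordinates appear in [18,2]. The coordinates of a ranking are dependent and lattice-valued, so those results do not cover Theorem 7.

**Techniques.** For integer sums and $\epsilon=0$, Lemma 2 is the classical bound from the Mineka coupling [17,15]. Reducing privacy to a binomial count of "clones" is an idea of Feldman et al. [10], in the shuffle model. Here whole blocks of voters serve as clones, and nobody adds noise. The use of entropy increments to control shifts of a random walk goes back to [13].

## B Preliminaries (Cont'd)

*Proof of Lemma 1.* (a) Let $p$ be the mass function of $W$. The difference $p(j-1)-e^\epsilon p(j)$ is positive only for $j\ge j_0$, where $j_0$ is the least integer above $(g+1)e^\epsilon/(1+e^\epsilon)$. Telescoping gives
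$$\sum_j\big(p(j-1)-e^\epsilon p(j)\big)_+\le p(j_0-1)\le Cg^{-1/2}e^{-c\epsilon^2g}.$$
The last step uses $j_0\ge(g+1)(\frac12+\frac\epsilon5)$ and the standard bound $p(g/2+u)\le Cg^{-1/2}e^{-cu^2/g}$.

Let $g$ be at least a large multiple of $\lambda$. If $\epsilon\le\delta$, then $Cg^{-1/2}\le\delta$. Otherwise $Cg^{-1/2}\le\epsilon$ and $e^{-c\epsilon^2g}\le\delta/\epsilon$. The other direction follows by symmetry.

(b) Center $W$, and let $\sigma^2$ be its variance. Chebyshev's inequality gives $\mathrm{TV}(W,W+s)\ge1-4\sigma^2$, so $\sigma\ge1/4$ by (1).

Let $q_j=\Pr(W\ge js-2\sigma)$. Then $q_0\ge3/4$, and closeness gives $q_j\le e^\epsilon q_{j+1}+\delta$. Hence
$$3/4\le e^{j\epsilon}(q_j+j\delta).\tag{9}$$
For $j=\lceil6\sigma\rceil\le10\sigma$ we have $q_j\le1/16$. So (9) forces $j(\epsilon+\delta)>1/4$, and thus $\sigma(\epsilon+\delta)\ge1/40$. This proves the claim whenever $L=\ln(2+\epsilon/\delta)$ is bounded by a constant.

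For large $L$, take $j=\lfloor L/(2\epsilon)\rfloor\ge L/(4\epsilon)$. Then $j\delta e^{j\epsilon}\le1/4$, so (9) gives $q_j\ge e^{-L}$. If $\sigma\ge j/4$, we are done. Otherwise Bennett's inequality gives
$$e^{-L}\le\Pr(W\ge j/2)\le\exp\Big(-\frac j4\ln\Big(1+\frac j{2\sigma^2}\Big)\Big).$$
Thus $j/(2\sigma^2)\le e^{16\epsilon}-1\le C\epsilon$, and $\sigma^2\ge cL/\epsilon^2\ge c\lambda$. ∎

## C Comparing Voting Rules: The Critical Precinct Size (Cont'd)

We prove Lemma 3. Implicit constants in this appendix may depend on the bounds on $n/d$.

For Borda and margins, reversing a ballot negates its centered tally, which gives (iii). For these two tallies we derive (ii) from the estimate
$$H(S_n)=\frac d2\ln n+a_m+o(d)\qquad\text{whenever }n=\Theta(d),\tag{10}$$
where $a_m$ does not depend on $n$.

To see that (10) suffices, note that the quantity (7) is nonincreasing in $k$, by data processing. Take $n'=\lfloor(1-\eta)n\rfloor$. Then
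$$I(X_1;S_n)\le\frac{H(S_n)-H(S_{n'})}{n-n'}\longrightarrow\frac{-\ln(1-\eta)}{2\eta\gamma}.$$
Letting $\eta\to0$ gives (ii).

### C.1 Pairwise Margins

Use the tally $t_{ab}(x)=\mathbf 1[a\succ_xb]$, $a<b$. Put $\xi=t-\frac12$, and extend vectors antisymmetrically in $(a,b)$. Let $\Pi$ be the orthogonal projection onto vectors of the form $(u_a-u_b)_{a<b}$. It satisfies $\|\Pi z\|^2=\frac1m\sum_a(\sum_bz_{ab})^2$.

We have $\mathbb E\xi_{ab}^2=1/4$ and $\mathbb E\xi_{ab}\xi_{ae}=1/12$ for $b\neq e$. Disjoint pairs are independent. So the covariance matrix and the kernel are
$$\Sigma=\tfrac1{12}(\mathrm{Id}+m\Pi),\qquad K(x,y)=\langle\xi(x),\Sigma^{-1}\xi(y)\rangle.$$

**Step 1: Tails of the kernel.** The law of $K(x,Y)$ does not depend on $x$. We may therefore generate both ballots from independent uniform utilities $u_a,u_a'\in[0,1]$.

Write $\xi_{ab}=(u_a-u_b)+\psi_{ab}$. Then $|\psi_{ab}|\le1/2$ and $\mathbb E[\psi_{ab}\mid u_a]=0$. With primes denoting the second ballot,
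$$K=12\langle\psi,\psi'\rangle-12\langle\Pi\psi,\Pi\psi'\rangle+\frac{12}{m+1}\langle\Pi\xi,\Pi\xi'\rangle.$$

The last term is $O(m)$. For the middle term, apply Hoeffding's inequality to $\sum_b\psi_{ab}$ given $u_a$. Jensen's inequality then gives $\mathbb E\exp(c\|\Pi\psi\|^2/m)\le C$.

For the first term we use the following inequality [1, Proposition 2.3]. Let $Z_1,\dots,Z_m$ be i.i.d., and let $g$ be symmetric with $|g|\le1$ and $\mathbb Eg(z,Z_1)=0$ for all $z$. Then
$$\Pr\Big(\Big|\sum_{a<b}g(Z_a,Z_b)\Big|\ge my\Big)\le Ce^{-cy}.$$
We apply it with $Z_a=(u_a,u_a')$ and $g=\psi_{ab}\psi_{ab}'$.

Together these bounds give $\mathbb Ee^{c|K|/m}\le C$. This proves (i), since $\mathbb EK^4=O(d^2)$. With (6), it also gives
$$\ln\mathbb Ee^{sK(x,Y)}\le\tfrac12s^2d\,(1+Csm)\qquad\text{for }0\le s\le c/m.\tag{11}$$

**Step 2: Entropy with auxiliary noise.** The idea is that a successful attack on each summand forces the sum to have large entropy.

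Let $W$ be centered, and equal to a nondegenerate Gaussian plus an independent bounded vector. Let $\zeta$ be independent of $W$ and finitely supported. Let $\Lambda$ be the logarithmic moment generating function of $W+\zeta$. For any function $\theta$, the variational formula for relative entropy gives
$$h(W+\zeta)-h(W)=I(\zeta;W+\zeta)\ge\mathbb E\big[\langle\theta(\zeta),\zeta\rangle-\Lambda(\theta(\zeta))\big].\tag{12}$$

Let $\tau=m^{11/10}$ and $Z\sim\mathcal N(0,\tau\Sigma)$. Add the vectors $\xi(X_k)$ to $Z$ one at a time. At step $k$, use $\theta(\zeta)=\Sigma^{-1}\zeta/(k+\tau)$. By (11) and (12), this step increases the entropy by at least
$$\frac d{2(k+\tau)}-\frac{Cdm}{(k+\tau)^2}.$$
Summing over $k$, and using $m/\tau\to0$, we get
$$h(S_n+Z)\ge\tfrac12\ln\det(2\pi en\Sigma)-o(d).\tag{13}$$

**Step 3: Removing the noise.** Let $U$ be uniform on $[0,1]^d$, and let $Z_0\sim\mathcal N(0,\sqrt m\,\mathrm{Id})$, all independent. Since $h(S_n+U)=H(S_n)$,
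$$h(S_n+Z)\le h(S_n+U+Z_0+Z)=H(S_n)+I_0+I_1,\tag{14}$$
where $I_0=I(Z_0;S_n+U+Z_0)$ and $I_1=I(Z;S_n+U+Z_0+Z)$. We show that both are $o(d)$.

Cut each ballot into $\lfloor m/w\rfloor$ windows of $w$ consecutive positions. Condition on everything about the ballots except the orders inside the windows. The noises are independent of this information, so the conditioning can only increase $I_0$ and $I_1$.

After conditioning, $S_n$ is a constant plus $\Xi=\sum_j\zeta_j$, with one independent centered vector for each window. Each has $\|\zeta_j\|\le w$. Its covariance is at least $\mathrm{Id}/12$ on the pairs inside its window.

A given pair shares a window in a given ballot with probability at least $cw/m$. Since $n=\Theta(m^2)$, every pair shares a window in $\Omega(wm)$ ballots, except with probability $e^{-\Omega(m)}$. On the exceptional event both informations are $O(d\ln m)$, so we may ignore it.

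For $I_0$, take $w=2$. The coordinates of $\Xi$ are then independent centered binomials, each with some number $q=\Omega(m)$ of trials. By the Gaussian maximum-entropy bound, each coordinate contributes at most
$$\tfrac12\ln\big(2\pi e(q/4+1/12+\sqrt m)\big)-H(\mathrm{Bin}(q,1/2)).$$
This is $o(1)$, since $H(\mathrm{Bin}(q,1/2))=\frac12\ln(\pi eq/2)+o(1)$. So $I_0=o(d)$.

For $I_1$, take $w=\lceil m^{1/5}\rceil$, and put $\alpha=w^2/\sqrt m=O(m^{-1/10})$. Let $\Gamma_j$ be the covariance of $Z_0+\zeta_1+\dots+\zeta_j$, and let $\Gamma$ be the last of these matrices.

Apply (12) at step $j$ with $\theta(\zeta_j)=\Gamma_j^{-1}\zeta_j$. Every possible value of $\langle\theta,\zeta_l\rangle$ is at most $\alpha$ in absolute value. So $\Lambda(\theta)\le\frac{1+\alpha}2\langle\theta,\Gamma_j\theta\rangle$. The eigenvalues of $\Gamma_j^{-1}(\Gamma_j-\Gamma_{j-1})$ are also at most $\alpha$. The step therefore increases the entropy by at least
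$$\frac{1-\alpha}2\operatorname{tr}\big(\Gamma_j^{-1}(\Gamma_j-\Gamma_{j-1})\big)\ge\frac{(1-\alpha)^2}2\ln\frac{\det\Gamma_j}{\det\Gamma_{j-1}}.$$
Summing gives $h(Z_0+\Xi)\ge\frac12\ln\det(2\pi e\Gamma)-O(\alpha d\ln m)$.

The least eigenvalue of $\Gamma$ is $\Omega(wm)$, and $\operatorname{tr}\Sigma=d/4$. So the conditional value of $I_1$ is at most
$$h(Z_0+\Xi+Z)-h(Z_0+\Xi)\le\tfrac12\ln\det(\mathrm{Id}+\tau\Gamma^{-1}\Sigma)+o(d)=O\Big(\frac{\tau d}{wm}\Big)+o(d)=o(d).$$

Now (13) and (14) give $H(S_n)\ge\frac12\ln\det(2\pi en\Sigma)-o(d)$. In the other direction, $\mathrm{Id}/12\preceq\Sigma$ gives
$$H(S_n)=h(S_n+U)\le\tfrac12\ln\det(2\pi e(n+1)\Sigma).$$
This proves (10). ∎

### C.2 Borda

Here $K(x,Y)$ is $m-1$ times Spearman's rank correlation. A transposition in $Y$ changes it by $O(1)$. Azuma's inequality gives $\mathbb EK^4=O(m^2)$, which proves (i).

Put $\sigma^2=nm^2/12$. We show that $H(S_n)=\frac m2\ln(2\pi e\sigma^2)+o(m)$, which implies (10). The upper bound follows from subadditivity and the maximum-entropy bound for each score.

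For the lower bound, apply the chain rule over the candidates. Condition the score of candidate $a$ on the positions of all earlier candidates in all ballots. This can only lower its entropy. The score is then a sum of $n$ independent variables. Each is uniform on its own independent random $j$-subset of $\{0,\dots,m-1\}$, where $j=m-a+1$. Discard the terms with $j<\sqrt m$, at a total cost of $O(\sqrt m\ln m)$.

Take any sequence of values $j\ge\sqrt m$. Center the score at its conditional mean, add a uniform variable on $[0,1]$, and divide by $\sigma$. Let $f$ be the resulting conditional density, and let $\varphi$ be the standard normal density. It suffices to show that
$$\limsup\mathbb E\int f\ln f\le\int\varphi\ln\varphi.$$

The summands are bounded by $m=o(\sigma)$. By the law of large numbers, their total conditional variance is $(1+o(1))\sigma^2$ in probability. So $\mathbb E\int fg\to\int\varphi g$ for every bounded continuous $g$.

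The expected squared modulus of the characteristic function of one summand is
$$\frac1j+\Big(1-\frac1j\Big)\frac{mF_m(\theta)-1}{m-1}\le1-\Big(1-\frac1j\Big)\big(1-F_m(\theta)\big).$$
Parseval's identity therefore gives
$$\mathbb E\|f\|_2^2\le\frac\sigma{2\pi}\int_{-\pi}^\pi e^{-n(1-1/j)(1-F_m(\theta))}\,d\theta\longrightarrow\frac1{2\pi}\int e^{-u^2}du=\|\varphi\|_2^2.$$
For the limit, substitute $\theta=u/\sigma$. The first bound in (3) gives dominated convergence on $|\theta|\le1/m$. The rest of the range contributes $O(\sigma e^{-cn})$.

Together with $\mathbb E\int f\varphi\to\|\varphi\|_2^2$, this shows that $\mathbb E\|f-\varphi\|_2^2\to0$. For $\eta>0$, the inequality $\ln y\le y-1$ gives
$$\int f\ln f\le\int f\ln(\varphi+\eta)+\int\frac{f^2}{\varphi+\eta}-1.$$
In expectation, the right side converges to a limit that is at most $\int\varphi\ln(\varphi+\eta)$. Letting $\eta\to0$ finishes the proof. ∎

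### C.3 STV

Fix $x$, and let $Y$ be uniform. For $0\le j<m$, let $E_j'$ be the event $A_j(Y)=A_j(x)$. Let $E_j$ be the event that, in addition, $Y_{j+1}=x_{j+1}$. Their probabilities are $p_j'=1/\binom mj$ and $p_j=p_j'/(m-j)$. Both reciprocals are at most
$$J=m\binom m{\lfloor m/2\rfloor}=O(d/\sqrt m).$$

The orthogonal decomposition in Proposition 1(d) gives $K(x,Y)=K^+-K^-$, where
$$K^+=\sum_j\frac{\mathbf 1[E_j]}{p_j},\qquad K^-=\sum_j\frac{\mathbf 1[E_j']}{p_j'}.$$
Since $K^-\le2^m=o(d)$ and $K$ has mean zero, (iii) follows.

The sets $A_j(Y)$ form a Markov chain, with $\Pr(E_l'\mid E_j')=1/\binom{m-j}{l-j}$ for $l\ge j$. The reciprocals in any row of Pascal's triangle sum to less than $3$. Hence both $\sum_{l\ge j}\Pr(E_l'\mid E_j')$ and $\sum_{l\ge j}\Pr(E_l\mid E_j)$ are at most $4$. Expand the fourth power over ordered indices, and sum from the largest index down. This gives
$$\mathbb E(K^\pm)^4\le24\,m\,(4J)^3=O(d^3/\sqrt m),$$
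which proves (i).

For (ii), put $N(A)=\sum_aN(A,a)$. The number of sequences of $n$ ballots with given counts is
$$\prod_A\frac{N(A)!}{\prod_aN(A,a)!}.$$
Removing one ballot $x$ from this formula shows that
$$\frac{\nu_x(S_n)}{\nu(S_n)}=\prod_j\frac{N(A_j(x),x_{j+1})/(np_j)}{N(A_j(x))/(np_j')}.$$
Take logarithms and average under $\nu_x$. We obtain
$$I(X_1;S_n)=\sum_j\big(g(p_j)-g(p_j')\big),$$
where $g(p)=\mathbb E[R\ln R]\ge0$ and $R=\mathrm{Bin}(n,p)/(np)$.

For $y\ge0$ we have $y\ln y\le(y-1)+\frac12(y-1)^2+|y-1|^3$. So $g(p)\le(1+o(1))/(2np)$ as $np\to\infty$. Here $np_j\ge n/J\to\infty$, uniformly in $j$. Therefore
$$I(X_1;S_n)\le\frac{1+o(1)}{2n}\sum_j\frac1{p_j}=(1+o(1))\,\frac{m2^{m-1}}{2n}\longrightarrow\frac1{2\gamma}.$$
This completes the proof of Lemma 3. ∎
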